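# Necessary and Sufficient Angle Conditions for Projections and Intersections of Nested Affine Spaces in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a decreasing sequence of closed affine spaces in a real Hilbert space, with non-empty intersection. Schochetman, Smith and Tsui proved that an orthogonal projection commutes with this intersection if the angles between its kernel and the spaces are bounded away from zero, and they left the converse open. The converse is false. We show that the angle condition becomes necessary and sufficient, with no closure assumption, once the sequence is reduced by a canonical transfinite procedure and the kernel is intersected with a suitable term of the sequence of parallel subspaces. In a separable space, for a kernel of infinite dimension and codimension, no fixed countable number of steps suffices, and the commutation property has no Borel characterization. When the projected spaces are closed, the property holds exactly when the sequence can be enlarged, without changing its intersection, to one satisfying the original angle condition. When the spaces have finite codimension, it is decided by an iterated limit of cosines. We apply this to positive semi-definite quadratic programs which are coercive modulo the kernel and have a closed projected feasible region. Whenever the commutation property holds, we obtain approximations, each using finitely many constraints, which converge in norm to an optimal solution.

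## 1 Introduction and Problem Formulation

Let $H$ be a real Hilbert space. For a closed subspace $M$, write $P_M$ for the orthogonal projection onto $M$ and $d(x,M)$ for the distance from $x$ to $M$. If $L\subseteq M$, write $M\ominus L=M\cap L^\perp$. We fix a closed subspace $K$ and put $P=P_{K^\perp}$.

The cosine of the (Friedrichs) angle between closed subspaces $L$ and $M$ is

$$c(L,M)=\sup\{|\langle x,y\rangle| : x\in L\ominus(L\cap M),\ y\in M\ominus(L\cap M),\ \|x\|\le1,\ \|y\|\le 1\}.$$

It is symmetric in $L$ and $M$, and it vanishes if one subspace contains the other. We use the following standard result freely; see [2, Theorem 9.35], [9] and [10, Theorem 1.1].

**Theorem 1.1** *For closed subspaces $L$ and $M$, the following are equivalent: (i) $L+M$ is closed; (ii) $P_{L^\perp}(M)$ is closed; (iii) $c(L,M)<1$.*

By a *chain* we mean a decreasing sequence of closed subspaces. Let $F_1\supseteq F_2\supseteq\cdots$ be closed affine spaces in $H$.

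• Throughout, $F=\bigcap_{j}F_j$ is assumed to be non-empty.

For any $z\in F$, we then have $F_j=z+N_j$ and $F=z+N$, where $\{N_j\}_{j\ge1}$ is a chain with intersection $N$. The problem is to decide when

$$P(F)=\bigcap_{j=1}^\infty P(F_j).\tag{1.1}$$

If the sets $P(F_j)$ are closed, their minimum norm elements converge to that of their intersection [11]. Under (1.1), the limit is therefore the minimum norm element of $P(F)$.

Schochetman, Smith and Tsui [10] posed this problem. Assuming that the sums $K+N_j$ are eventually closed, they showed that (1.1) can be rewritten as $K+N=\bigcap_j(K+N_j)$. Their geometric criterion is the following [10, Theorem 2.7].

**Theorem 1.2** *If $\sup_j c(K,N_j)<1$, then (1.1) holds.*

They left open whether the converse is true. Example 2.4 shows that it is not, and that the numbers $c(K,N_j)$ do not determine whether (1.1) holds. Our aim is to replace Theorem 1.2 by angle conditions which are both necessary and sufficient. Put

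$$N_0=H,\qquad K_m=K\cap N_m\quad(m\ge0).$$

(The symbol $K_m$ has a different meaning in [10].)

In section 2, we iterate the operation $N_m\mapsto\bigcap_{j\ge m}\overline{K_m+N_j}$ until it reaches a fixed chain $\{\widehat N_j\}$. Our first main result (Theorem 2.7) states, with no further hypothesis, that

$$\text{(1.1) holds}\quad\Longleftrightarrow\quad \sup_j c(K_m,\widehat N_j)<1\ \text{ for some } m.$$

The iteration is transfinite, and Theorem 2.9 explains why. If $H$ is separable and $K$ and $K^\perp$ are infinite dimensional, no fixed countable stage suffices, and the chains satisfying (1.1) form a complete coanalytic, hence non-Borel, set.

Our second main result (Theorem 2.12) gives simpler criteria when the sums $K+N_j$ are closed. In that case, (1.1) holds if and only if Theorem 1.2 applies to some larger chain with the same intersection. An equivalent condition is that the spectral projections belonging to small non-zero angles tend strongly to zero. If each $N_j$ has finite codimension, Theorem 2.14 gives the formula

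$$\lim_{m\to\infty}\lim_{j\to\infty}c(K,K_m+N_j)=\begin{cases}c(K,N)<1,&\text{if (1.1) holds},\\ 1,&\text{otherwise.}\end{cases}$$

In section 3, we return to the quadratic program of [10], keeping its coercivity and closure assumptions. Convergence was obtained there only modulo $K$, and the selection of convergent solutions was left for later work. We show that (1.1) is equivalent to the norm convergence of an explicit approximation scheme for all feasible right-hand sides (Theorem 3.2). The hypothesis of Theorem 1.2 turns out to be equivalent to the existence, for all feasible right-hand sides, of convergent selections from the truncated solution sets (Theorem 3.3).

Uniform bounds on generalized inverses, and related angle conditions, are known to characterize the convergence of projection methods; see Izumino [4], Du and Du [3] and Kindermann [7]. Theorem 3.3 follows that pattern. Property (1.1) is strictly weaker than such a uniform bound, and we know of no earlier characterization of it by angles. The reduction of a chain is modelled on the reduction of projective spectra [12], and Lemma 2.5 uses the abstract Mittag-Leffler argument [1, II.3.5]. The coding by trees in Theorem 2.9 is a standard method of descriptive set theory [6].

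## 2 Main Results

We begin with three elementary lemmas. Set

$$X=\bigcap_{j\ge1}(K+N_j),\qquad X_m=X\cap N_m\quad(m\ge0).$$

Note that $K_m+N\subseteq X_m$.

**Lemma 2.1** *We have $X_m=K_m+X_j$ for $j\ge m\ge0$. For each $m\ge0$, condition (1.1) is equivalent to $X_m=K_m+N$.*

**Proof** Since $K\subseteq X\subseteq K+N_j$, we have $X=K+X_j$. For every subspace $V\subseteq N_m$,

$$(K+V)\cap N_m=K_m+V.\tag{2.1}$$

Taking $V=X_j$ gives the first assertion.

The inverse images of $P(F)$ and $P(F_j)$ under $P$ are $z+K+N$ and $z+K+N_j$. Hence (1.1) is equivalent to $X=K+N$. This implies $X_m=K_m+N$ by (2.1). The converse follows on adding $K$ to both sides. QED

In particular, the closure hypothesis in [10, Theorem 2.4] is not needed.

For closed subspaces $L$ and $M$, define

$$\lambda(L,M)=(1-c(L,M)^2)^{-1/2}\in[1,\infty].$$

A *lift* in $M$ of $y\in P_{L^\perp}(M)$ is a vector $x\in M$ with $P_{L^\perp}x=y$. The lifts form a coset of $L\cap M$. The shortest lift is the one orthogonal to $L\cap M$, and it depends linearly on $y$. The next lemma is the classical relation between the angle and the minimum gap [5, IV.4].

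**Lemma 2.2** *Let $L$, $M$ and $M'$ be closed subspaces.*

*(i) For $1\le C<\infty$, we have $\lambda(L,M)\le C$ if and only if $d(x,L\cap M)\le C\,d(x,L)$ for all $x\in M$. Equivalently, every $y\in P_{L^\perp}(M)$ has a lift in $M$ of norm at most $C\|y\|$.*

*(ii) If $M'\subseteq M$ and $L\cap M'=L\cap M$, then $c(L,M')\le c(L,M)$.*

*(iii) If $M\subseteq M'\subseteq L+M$, then $c(L,M')\le c(L,M)$.*

**Proof** The projection $P_L$ maps $M\ominus(L\cap M)$ into $L\ominus(L\cap M)$, so $c(L,M)$ is the norm of its restriction to $M\ominus(L\cap M)$. For $x$ in this subspace,

$$d(x,L\cap M)=\|x\|,\qquad d(x,L)^2=\|x\|^2-\|P_Lx\|^2.$$

Both distances are invariant under translation by $L\cap M$, and (i) follows.

For (ii), restrict the inequality in (i) to $M'$. For (iii), note that $P_{L^\perp}(M')=P_{L^\perp}(M)$ and that a lift in $M$ is a lift in $M'$. QED

By symmetry, (ii) also applies to the first argument of $c$. The following is Theorem 1.2, together with the bound supplied by the weak compactness argument of [10].

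**Lemma 2.3** *Let $L$ be a closed subspace and $\{M_j\}$ a chain with intersection $M$. Then $c(L,M)\le\liminf_j c(L,M_j)$. If this lower limit is less than $1$, then $L+M=\bigcap_j(L+M_j)$.*

**Proof** We may assume that $\ell=\liminf_j\lambda(L,M_j)$ is finite. Let $y\in\bigcap_jP_{L^\perp}(M_j)$, and let $x_j$ be its shortest lift in $M_j$. A subsequence converges weakly to some $x$ with $\|x\|\le\ell\|y\|$. Each $M_j$ is weakly closed, so $x\in M$, and $P_{L^\perp}x=y$.

Hence $\lambda(L,M)\le\ell$ and $P_{L^\perp}(M)=\bigcap_jP_{L^\perp}(M_j)$. Taking inverse images finishes the proof. QED

The converse of Theorem 1.2 fails, even after passing to subsequences.

**Example 2.4** Let $H=\bigoplus_{i\ge1}\mathbb R^2$, with blocks $x_i=[x_{i1}\ \ x_{i2}]$, and let $K=\{x:x_{i2}=0,\ \forall i\}$. Put

$$N_j=\{x: x_i=0\text{ for }i<j,\quad x_{j1}=x_{j2}\sqrt{j^2-1}\}.$$

This is a chain with $N=\{0\}$. Elements of $P(N_j)$ vanish in the first $j-1$ blocks, so $\bigcap_jP(N_j)=\{0\}$ and (1.1) holds. However,

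$$c(K,N_j)=\sqrt{1-j^{-2}}\longrightarrow1.$$

In [10, Example 2.6], the $j$th subspace is defined instead by $x_{i1}=x_{i2}\sqrt{i^2-1}$ for all $i\le j$. That chain has exactly the same cosines, and it violates (1.1).

The small angles in our example come from directions which are excluded by later constraints. This suggests removing such directions before measuring angles. For $m\ge1$, define by transfinite recursion

$$N_m^0=N_m,\qquad N_m^{\alpha+1}=\bigcap_{j\ge m}\overline{K_m+N_j^\alpha},\qquad N_m^\beta=\bigcap_{\alpha<\beta}N_m^\alpha\quad(\beta\text{ a limit ordinal}).$$

**Lemma 2.5** *For every $\alpha$, the sequence $\{N_m^\alpha\}_{m\ge1}$ is a chain with intersection $N$, and*

$$X_m\subseteq N_m^{\alpha+1}\subseteq N_m^\alpha\subseteq N_m.$$

*These chains are constant from some ordinal on, and this ordinal may be taken countable if $H$ is separable. The final chain $\{\widehat N_m\}$ satisfies $\widehat N_m=\overline{X_m}$.*

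**Proof** Suppose that $\{N_m^\alpha\}$ is a chain with $X_m\subseteq N_m^\alpha\subseteq N_m$ for all $m$. Since $K_m\subseteq X_m$, we get $N_m^{\alpha+1}\subseteq N_m^\alpha$. Lemma 2.1 gives $X_m=K_m+X_j\subseteq K_m+N_j^\alpha$ for $j\ge m$, so $X_m\subseteq N_m^{\alpha+1}$. The new spaces decrease in $m$, because $K_m+N_j^\alpha$ decreases in both $m$ and $j$. These properties also pass to limit ordinals. The intersection of each chain is $N$, since $N\subseteq X_m$.

The sets $\prod_mN_m^\alpha$ form a decreasing transfinite sequence of closed subsets of $H^{\mathbb N}$, so they are eventually constant. If $H$ is separable, $H^{\mathbb N}$ is second countable, and this happens at a countable ordinal [6, Theorem 6.9].

It remains to prove that $X_m$ is dense in $\widehat N_m$. Let $x_m\in\widehat N_m$ and $\varepsilon>0$. Since the chain is fixed by the recursion, $\widehat N_j\subseteq\overline{K_j+\widehat N_{j+1}}$. We can therefore write successively, for $j\ge m$,

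$$x_j=k_j+x_{j+1}+e_j,\qquad k_j\in K_j,\quad x_{j+1}\in\widehat N_{j+1},\quad\|e_j\|\le2^{-j}\varepsilon.$$

This equation forces $e_j\in N_j$. Put $x=x_m-\sum_{j\ge m}e_j$. Then $x\in N_m$ and $\|x-x_m\|\le\varepsilon$. For every $n>m$,

$$x=\sum_{j=m}^{n-1}k_j+\Big(x_n-\sum_{j\ge n}e_j\Big)\in K+N_n.$$

Thus $x\in X_m$. QED

Condition (1.1) does not force $K+N$ to be closed, as constant chains show. It does force a weaker closure property.

**Lemma 2.6** *If (1.1) holds, then $c(K_m,N)<1$ for some $m\ge1$.*

**Proof** The space

$$Z=\Big\{(x_j)\in\prod_{j\ge1}N_j: Px_j=Px_1,\ \forall j\Big\}$$

is closed in a countable product of Hilbert spaces, so it is a Fréchet space. Consider the continuous linear map

$$\Phi:N\times\prod_{j\ge1}K_j\to Z,\qquad\Phi(n,(k_j))=(n+k_j)_{j\ge1}.$$

If $(x_j)\in Z$, then $x_1\in X=K+N$. Hence some $n\in N$ satisfies $x_j-n\in K\cap N_j$ for all $j$. So $\Phi$ is onto, and it is open by the open mapping theorem [8, Corollary 2.12]. Consequently, there are $m\ge1$ and $\delta>0$ such that every $(x_j)\in Z$ with $\max_{j\le m}\|x_j\|<\delta$ has a preimage with $\|n\|<1$.

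Let $v\in N$ satisfy $d(v,K_m)<\delta$, and choose $k\in K_m$ with $\|v+k\|<\delta$. Apply the preceding statement to the element of $Z$ given by $x_j=v+k$ for $j\le m$ and $x_j=v$ for $j>m$. We obtain $n\in N$ with $\|n\|<1$ and $v-n\in K\cap N=K_m\cap N$. By homogeneity,

$$d(v,K_m\cap N)\le\delta^{-1}d(v,K_m),\qquad\forall v\in N.$$

Now apply Lemma 2.2(i). QED

We can now prove the first main result.

**Theorem 2.7** *The following are equivalent:*

*(i) $P(F)=\bigcap_jP(F_j)$;*

*(ii) $\sup_jc(K_m,\widehat N_j)<1$ for some $m\ge0$;*

*(iii) $\liminf_jc(K_m,N_j^\alpha)<1$ for some $m\ge0$ and some ordinal $\alpha$.*

*When they hold, we have, for every $m\ge0$,*

$$\sup_jc(K_m,\widehat N_j)=\lim_jc(K_m,\widehat N_j)=c(K_m,N).\tag{2.2}$$

**Proof** Assume (i). Lemmas 2.1 and 2.5 give $\widehat N_j=\overline{K_j+N}$. We claim that

$$c(K_m,\widehat N_j)\le c(K_m,N),\qquad\forall m\ge0,\ j\ge1.$$

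We may assume $c(K_m,N)<1$. If $j\le m$, then $K_m\subseteq\widehat N_j$ and the left side is zero. If $j>m$, then $K_j\subseteq K_m$ and $K_j\cap N=K_m\cap N$. Lemma 2.2(ii) gives $c(K_j,N)<1$, so $K_j+N$ is closed. Thus

$$N\subseteq\widehat N_j=K_j+N\subseteq K_m+N,$$

and the claim follows from Lemma 2.2(iii). The claim and Lemma 2.3 prove (2.2). Lemma 2.6 then gives (ii).

Clearly (ii) implies (iii). If (iii) holds, Lemmas 2.1, 2.5 and 2.3 yield

$$X_m\subseteq\bigcap_{j>m}(K_m+N_j^\alpha)=K_m+N.$$

This gives (i), by Lemma 2.1. QED

**Remark 2.8** Theorem 1.2 is contained in the case $m=0$, $\alpha=0$ of (iii). One cannot always take $m=0$: consider a constant chain for which $K+N$ is not closed. If the sums $K+N_j$ are eventually closed, then (2.1) gives $N_m^1=X_m=\widehat N_m$, so one reduction step is enough.

In general, the reduction cannot be stopped at any fixed countable stage, and no Borel criterion can replace it. For separable $H$, identify a chain with the sequence $(P_{N_j})$. The chains then form a Polish space in the product of the strong operator topologies. Its Borel sets are generated by the functions $\langle P_{N_j}x,y\rangle$. We call a coanalytic set *complete* if every coanalytic subset of a Polish space is its inverse image under a Borel map. Such a set is not analytic, and hence not Borel.

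**Theorem 2.9** *Suppose $H$ is separable and both $K$ and $K^\perp$ are infinite dimensional.*

*(i) The chains satisfying (1.1) form a complete coanalytic set.*

*(ii) For every countable ordinal $\alpha$, there is a chain with $N=\{0\}$ which satisfies (1.1), although*

$$\lim_jc(K_m,N_j^\beta)=1,\qquad\forall m\ge0,\ \forall\beta\le\alpha.$$

**Proof** By Lemma 2.1 we may take $z=0$. Let $D$ be a countable dense subset of the closed unit ball. Bounded operators map this ball onto weakly compact, hence closed, sets. For a closed subspace $M$, it follows that $y\in P(M)$ if and only if

$$\inf_{v\in D}\|y-rPP_Mv\|=0\quad\text{for some integer }r\ge1.$$

Also, $P_N$ is the strong limit of the $P_{N_j}$. So the condition $y\in\big(\bigcap_jP(N_j)\big)\setminus P(N)$ is jointly Borel in $y$ and the chain. The failure of (1.1) is therefore an analytic condition.

Let $\Sigma$ be the set of finite sequences of positive integers. Write $|s|$ for the length of $s$, write $sn$ for $s$ followed by $n$, and write $s\preceq t$ if $s$ is an initial segment of $t$. Up to unitary equivalence,

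$$H=\{(u,y):u,y\in\ell_2(\Sigma)\},\qquad K=\{(u,0):u\in\ell_2(\Sigma)\}.$$

Define weights by $g(\emptyset)=1$ and $g(sn)=2^{n+2}g(s)$. A *tree* is a set $T\subseteq\Sigma$ closed under initial segments. Given a tree $T$, let $N_j$ consist of the pairs $(u,y)$ such that

$$\begin{aligned}u(s)&=y(s)=0,&&s\notin T,\\ u(s)&=g(s)y(s),&&|s|\le j,\\ u(s)&=\sum_{n\ge1}2^{-n-1}u(sn),&&|s|<j.\end{aligned}\tag{2.3}$$

Each equation is given by a bounded functional, so this is a chain. For $(u,y)\in N$, the last equations give $\|u\|_\infty\le\frac12\|u\|_\infty$. Hence $u=0$, and then $y=0$. Thus $N=\{0\}$.

For a finite or infinite sequence $t$, let $y_t(s)=2^{-|s|}$ if $s\preceq t$, and $y_t(s)=0$ otherwise. Then $y_t\in\ell_2(\Sigma)$. For finite $t$, put $u_t=gy_t$. The identity

$$2^{-n-1}g(sn)2^{-|s|-1}=g(s)2^{-|s|}$$

shows that, if $t$ is a node or an infinite branch of $T$, then

$$(u_s,y_t)\in N_j\quad\text{for every finite }s\preceq t\text{ with }|s|\ge j.\tag{2.4}$$

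(i) If $T$ has an infinite branch $t$, then (2.4) shows that $(0,y_t)$ is a non-zero element of $\bigcap_jP(N_j)$.

Conversely, suppose $(0,y)\in\bigcap_jP(N_j)$ and $y(s)\ne0$. Applying (2.3) with $j=|s|+1$, we find $n$ with $y(sn)\ne0$. Since $y$ is supported on $T$, repeating this step produces an infinite branch. Hence (1.1) holds exactly when $T$ has no infinite branch.

By (2.3), $N_j^\perp$ is the closed span of countably many vectors $v_i(T)$, each depending continuously on $T\in2^\Sigma$. (For the first line of (2.3), multiply the coordinate vectors at $s$ by the indicator of $s\notin T$.) Thus

$$\|P_{N_j}x\|=\inf\Big\|x-\sum_iq_iv_i(T)\Big\|,$$

where the infimum is over finite rational combinations. This is a Borel function of $T$. By polarization, the map from trees to chains is Borel. The trees without infinite branches form a complete coanalytic set [6, Theorem 27.1], and (i) follows.

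(ii) Identify the ordinals below $\omega\cdot(\alpha+2)$ with the positive integers by a bijection. Let $T$ be the tree of finite strictly decreasing sequences of these ordinals. It has no infinite branch, so (1.1) holds. We prove by induction on $\beta$ that

$$(u_s,y_s)\in N_m^\beta\quad\text{if }s\in T,\ |s|\ge m\ge1,\text{ and the last entry of }s\text{ is at least }\omega\beta.\tag{2.5}$$

The case $\beta=0$ follows from (2.4), and limit stages are immediate. For the successor step, suppose the last entry of $s$ is at least $\omega\beta+\omega$, and fix $j\ge m$. For $n\ge j$, let $t_n\in T$ be $s$ followed by

$$\omega\beta+n,\ \ \omega\beta+(n-1),\ \ \ldots,\ \ \omega\beta.$$

By induction, $(u_{t_n},y_{t_n})\in N_j^\beta$. The vector $(u_{t_n}-u_s,0)$ is supported on nodes of $T$ of length greater than $m$, so it lies in $K_m$. Consequently,

$$(u_s,y_{t_n})\in K_m+N_j^\beta.$$

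The vectors $y_{t_n}-y_s$ are bounded and have pairwise disjoint supports, so they tend weakly to zero. Therefore $(u_s,y_s)\in\overline{K_m+N_j^\beta}$. Since $j\ge m$ was arbitrary, (2.5) holds for $\beta+1$.

For every $m\ge1$, the tree has a node of length $m$ ending in $\omega\cdot(\alpha+1)$. By (2.5), $N_m^{\alpha+1}\not\subseteq K$.

Suppose now that $\liminf_jc(K_m,N_j^\beta)<1$ for some $m$ and some $\beta\le\alpha$. By Lemma 2.2(ii), we may assume $m\ge1$. Infinitely many of the decreasing spaces $K_m+N_j^\beta$ are closed, so Lemma 2.3 gives $N_m^{\beta+1}=K_m+N\subseteq K$. This is impossible, because $N_m^{\alpha+1}\subseteq N_m^{\beta+1}$. QED

**Remark 2.10** Since the set in (i) is not analytic, (1.1) cannot in general be expressed by asking for an auxiliary object in a Polish space, such as another chain, subject to Borel conditions. The next results show that such a characterization does exist when the sums $K+N_j$ are closed.

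Put $Y=P(N)$ and $Y_j=\overline{P(N_j)}$. We shall characterize the condition

$$P(F)=\bigcap_j\overline{P(F_j)}.\tag{2.6}$$

It is equivalent to $Y=\bigcap_jY_j$, and also to $K+N=\bigcap_j\overline{K+N_j}$. It implies (1.1) and $c(K,N)<1$. When the sums $K+N_j$ are eventually closed, it is the same as (1.1).

**Lemma 2.11** *Assume (2.6). Let $L$ be a closed subspace of finite codimension in $K$ such that $K\cap\overline{L+N_m}=L$ for some $m\ge1$. Then*

$$\limsup_jc\big(K,\overline{L+N_j}\big)\le c(K,N).$$

**Proof** For $j\ge m$, put $U_j=\overline{L+N_j}$, so that $K\cap U_j=L$. The space $K+U_j=(K\ominus L)+U_j$ is closed, because $K\ominus L$ is finite dimensional. Hence it equals $\overline{K+N_j}$, and $P(U_j)=Y_j$.

The shortest lift of $y\in Y_m$ in $U_m$ has the form $y+By$, where $B:Y_m\to K\ominus L$ is linear. It is bounded by Lemma 2.2(i). Extend $B$ by zero on $Y_m^\perp$.

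For $y\in Y_j$, the lifts in $U_j$ and in $U_m$ form the same coset of $L$. Therefore

$$\lambda(K,U_j)^2=1+\|BP_{Y_j}\|^2.$$

By (2.6), $P_{Y_j}\to P_Y$ strongly. Since $B^*$ has finite rank, $P_{Y_j}B^*\to P_YB^*$ in norm. Thus $\lambda(K,U_j)^2\to1+\|BP_Y\|^2$.

Finally, $N\subseteq U_m$ gives $\|y+By\|\le\lambda(K,N)\|y\|$ for $y\in Y$. So the limit is at most $\lambda(K,N)^2$. QED

Call a chain $\{M_j\}$ an *enlargement* of $\{N_j\}$ if $M_j\supseteq N_j$ for all $j$ and $\bigcap_jM_j=N$.

Let $S_j=PP_{N_j}P$. This is a positive contraction with kernel $Y_j^\perp$. Let $\Pi_j(\delta)$ be its spectral projection for the open interval $(0,\delta)$. This projection records the directions in which $N_j$ makes a small non-zero angle with $K$. Indeed, let $M$ be a closed subspace, and let $y\in P(M)$ have shortest lift $x$. Then $\|y\|^2=\langle P_My,x\rangle$, so Lemma 2.2(i) gives

$$\langle PP_MPy,y\rangle=\|P_My\|^2\ge(1-c(K,M)^2)\|y\|^2.\tag{2.7}$$

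The hypothesis of Theorem 1.2 thus forces $\Pi_j(\delta)=0$ for all $j$ and some $\delta>0$. Our second main result shows how far this can be relaxed.

**Theorem 2.12** *The following are equivalent:*

*(i) $P(F)=\bigcap_j\overline{P(F_j)}$;*

*(ii) $\Pi_j(\delta)\to0$ strongly for some $\delta>0$;*

*(iii) some enlargement $\{M_j\}$ satisfies $\sup_jc(K,M_j)<1$.*

*When they hold, (ii) is true for every $0<\delta<1-c(K,N)^2$, and the infimum of $\sup_jc(K,M_j)$ over all enlargements equals $c(K,N)$.*

**Proof** Put $S=PP_NP$, and note that $S_j\to S$ strongly.

(i) $\Rightarrow$ (ii). Let $0<\delta<\sigma=1-c(K,N)^2$. Choose a continuous $f:[0,1]\to[0,1]$ equal to $1$ on $[0,\delta]$ and to $0$ on $[\sigma,1]$. The closed subspace $Y$ is invariant under $S$, and (2.7) gives $f(S)P_Y=0$. By polynomial approximation, $f(S_j)\to f(S)$ strongly. Since $\Pi_j(\delta)\le P_{Y_j}$, every $x\in H$ satisfies

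$$\|\Pi_j(\delta)x\|\le\|f(S_j)P_Yx\|+\|P_{Y_j}(I-P_Y)x\|\longrightarrow0.$$

(ii) $\Rightarrow$ (i). Let $Y_\infty=\bigcap_jY_j$. Each $y\in Y_\infty$ is orthogonal to the kernel of $S_j$, so

$$\langle S_jy,y\rangle\ge\delta\big(\|y\|^2-\|\Pi_j(\delta)y\|^2\big).$$

In the limit, $\langle Sy,y\rangle\ge\delta\|y\|^2$. As $S(H)\subseteq Y\subseteq Y_\infty$, the operator $S$ restricts to an invertible operator on $Y_\infty$. Hence $Y_\infty=S(Y_\infty)\subseteq Y$.

(iii) $\Rightarrow$ (i). The spaces $K+M_j$ are closed, so Lemma 2.3 gives

$$\bigcap_j\overline{K+N_j}\subseteq\bigcap_j(K+M_j)=K+N.$$

The same lemma shows that $\sup_jc(K,M_j)\ge c(K,N)$ for every enlargement.

(i) $\Rightarrow$ (iii). Fix $a$ with $c(K,N)<a<1$. We construct an enlargement with $c(K,M_j)\le a$ for all $j$.

Suppose first that $H$ is separable. The increasing union $V=\bigcup_mP_K(N_m^\perp)$ is a subspace of $K$ whose orthogonal complement in $K$ is $K\cap N$. Choose finite dimensional subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ of $V$ whose union is dense in $V$. Put $L_n=K\ominus V_n$, so that $\bigcap_nL_n=K\cap N$.

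Fix $n$, and take $m\ge1$ with $V_n\subseteq P_K(N_m^\perp)$. If $v=P_Ku\in V_n$ with $u\perp N_m$, then $u\perp L_n+N_m$. Hence $\langle v,k\rangle=\langle u,k\rangle=0$ for every $k\in K\cap\overline{L_n+N_m}$. This proves that $K\cap\overline{L_n+N_m}=L_n$.

By Lemma 2.11, we can choose $1=j_0<j_1<\cdots$ such that

$$K\cap\overline{L_n+N_j}=L_n,\qquad c\big(K,\overline{L_n+N_j}\big)\le a,\qquad\forall j\ge j_n.$$

For $n=0$ this is automatic, since $L_0=K$. Define

$$M_j=\overline{L_n+N_j}\qquad(j_n\le j<j_{n+1}).$$

This is a chain with $M_j\supseteq N_j$. Its intersection $M$ satisfies $N\subseteq M\subseteq K+N$ by (i), and $K\cap M=\bigcap_nL_n=K\cap N$. Therefore $M=N+(K\cap M)=N$.

For general $H$, every vector lies in a separable closed subspace invariant under $P$ and all the $P_{N_j}$. These operators are self-adjoint, so by Zorn's lemma $H$ is an orthogonal sum of such subspaces. The spaces $K$, $N_j$ and $N$ split accordingly, and the equality $K+N=\bigcap_j\overline{K+N_j}$ holds in each summand. The cosine for an orthogonal sum of pairs is the supremum of the cosines of the pairs, by the norm formula in the proof of Lemma 2.2. We may thus carry out the construction in each summand with the same $a$, and take orthogonal sums. QED

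**Corollary 2.13** *If the sums $K+N_j$ are eventually closed, then (1.1) holds if and only if some enlargement of $\{N_j\}$ satisfies the hypothesis of Theorem 1.2.*

In section 3, each $N_j$ is defined by finitely many equations. In that situation the enlargement can be given explicitly.

• For the rest of this section, assume that each $K_m$ has finite codimension in $K$. This holds if each $N_m$ has finite codimension in $H$.

Then $K+N_j=(K\ominus K_j)+N_j$ is closed. By (2.1), so is $K_m+N_j$ for $m\le j$. For $j\ge1$, $0\le m\le j$ and $0<a<1$, define

$$c_{m,j}=c(K,K_m+N_j),\qquad m_a(j)=\max\{m\le j:c_{m,j}\le a\}.$$

The maximum exists because $c_{0,j}=0$. Theorem 1.2 concerns only the diagonal entries $c_{j,j}=c(K,N_j)$.

**Theorem 2.14** *Suppose each $K_m$ has finite codimension in $K$. Then $c_{m,j}$ is non-increasing in $j$ and non-decreasing in $m$, and*

$$\kappa:=\lim_{m\to\infty}\lim_{j\to\infty}c_{m,j}=\begin{cases}c(K,N)<1,&\text{if (1.1) holds},\\ 1,&\text{otherwise.}\end{cases}$$

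*If $\kappa<a<1$, then $m_a(j)\to\infty$, and $M_j=K_{m_a(j)}+N_j$ defines an enlargement with $c(K,M_j)\le a$.*

**Proof** We have $K\cap(K_m+N_j)=K_m$ for $j\ge m$, so Lemma 2.2(ii) gives the monotonicity in $j$. Lemma 2.2(iii) gives the monotonicity in $m$.

Suppose $\kappa<a<1$. By monotonicity in $j$, the sequence $m_a(j)$ is non-decreasing. It tends to infinity, since $\lim_jc_{m,j}<a$ for every $m$. Thus $\{M_j\}$ is a chain, and the inclusions

$$N_j\subseteq M_j\subseteq N_{m_a(j)}$$

show that it is an enlargement. By construction, $c(K,M_j)\le a$. Lemma 2.3 now gives $X=K+N$ and $c(K,N)\le a$. So $\kappa<1$ implies both (1.1) and $c(K,N)\le\kappa$.

Conversely, if (1.1) holds, then so does (2.6). Lemma 2.11 with $L=K_m$ gives $\kappa\le c(K,N)<1$. QED

**Remark 2.15** Suppose $N_j\supseteq H_j^\perp$, where $H_j$ is finite dimensional and invariant under $P$. Splitting $H$ as $H_j\oplus H_j^\perp$, as in [10, Theorem 2.12], gives

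$$c_{m,j}=c\big(K\cap H_j,\ (K_m+N_j)\cap H_j\big).$$

Each $c_{m,j}$ is then the cosine of an angle between finite dimensional spaces.

## 3 An Application

Let $A:H\to G$ be a bounded operator into a real Hilbert space $G$. Let $Q$ be a bounded, self-adjoint, positive semi-definite operator on $H$. Write $K$ for the kernel of $Q$ and $N$ for the kernel of $A$. For $b\in A(H)$, consider the program

$$\min\ \langle x,Qx\rangle\qquad\text{subject to}\qquad x\in F=\{x\in H:Ax=b\}.$$

We retain two hypotheses from [10].

• There is $\gamma>0$ such that $\langle\xi,Q\xi\rangle\ge\gamma\|\xi\|^2$ for all $\xi\in K^\perp$.

• The sum $K+N$ is closed.

The objective depends only on $Px$, and it has a unique minimizer $\xi^*$ on $P(F)$. The optimal set is $F^*=F\cap P^{-1}(\xi^*)$. Its minimum norm element $w^*$ satisfies

$$Qw^*\perp N,\qquad w^*\perp K\cap N.\tag{3.1}$$

Let $G_1\subseteq G_2\subseteq\cdots$ be finite dimensional subspaces with dense union in $G$, and let $E_j$ be the orthogonal projection onto $G_j$. The truncated feasible regions are

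$$F_0=H,\qquad F_j=\{x\in H:E_jAx=E_jb\}.$$

Those of [10, Section 3] have this form, but we do not require $A$ and $Q$ to respect a sequence of finite dimensional subspaces of $H$. We have $F=\bigcap_jF_j$. Each $N_j=\ker(E_jA)$ has finite codimension, so Theorem 2.14 applies. Neither (1.1) nor the numbers $c_{m,j}$ depend on $b$.

Let $\xi_j$ minimize the objective on the closed affine space $P(F_j)$. The optimal set on $F_j$ is then $F_j^*=F_j\cap P^{-1}(\xi_j)$. For $0\le m\le j$, define

$$w_{m,j}=\text{the minimum norm element of }F_m\cap P^{-1}(\xi_j).$$

Thus the component in $K^\perp$ is computed at horizon $j$, while the component in $K$ is chosen to meet the constraints only up to horizon $m$. In particular, $w_{j,j}$ is the minimum norm element of $F_j^*$.

**Lemma 3.1** *For $j\ge1$ and $0\le m\le j$,*

$$\|w_{m,j}-w^*\|\le\frac{\|P_{N_m}Qw^*\|}{\gamma(1-c_{m,j}^2)}+\|P_{K_m}w^*\|.$$

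*Both norms on the right tend to zero as $m\to\infty$.*

**Proof** Put $M=K_m+N_j$ and $\lambda=\lambda(K,M)$. This number is finite, since $K+M=K+N_j$ is closed. The vector $y=\xi^*-\xi_j$ belongs to $P(N_j)=P(M)$. Its shortest lift $n$ in $M$ satisfies

$$n\in N_m,\qquad n\perp K_m,\qquad\|n\|\le\lambda\|y\|.$$

Optimality of $\xi_j$ gives $Q\xi_j\perp P(N_j)$. Since $Q=PQP$,

$$\gamma\|y\|^2\le\langle Qy,y\rangle=\langle Q\xi^*,y\rangle=\langle Qw^*,n\rangle\le\lambda\|P_{N_m}Qw^*\|\,\|y\|.$$

Hence $\|n\|\le\lambda^2\gamma^{-1}\|P_{N_m}Qw^*\|$.

Next, $w^*-n\in F_m$ and $P(w^*-n)=\xi_j$. So $F_m\cap P^{-1}(\xi_j)=w^*-n+K_m$, and its minimum norm element is

$$w_{m,j}=w^*-n-P_{K_m}w^*.$$

This proves the estimate. The last assertion follows from (3.1), because $P_{N_m}\to P_N$ and $P_{K_m}\to P_{K\cap N}$ strongly. QED

**Theorem 3.2** *Under the hypotheses of this section, fix $a$ with $c(K,N)<a<1$. The following are equivalent:*

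*(i) (1.1) holds, or equivalently $\kappa<1$;*

*(ii) $m_a(j)\to\infty$;*

*(iii) $w_{m_a(j),j}\to w^*$ in norm for every $b\in A(H)$;*

*(iv) $\xi_j\to\xi^*$ in norm for every $b\in A(H)$.*

**Proof** Theorem 2.14 shows that (i) implies (ii). Since $c_{m_a(j),j}\le a$, Lemma 3.1 shows that (ii) implies (iii). Applying $P$ to (iii) gives (iv).

Assume (iv), let $y\in\bigcap_jP(N_j)$, and take $b=Ay$. Then $P(F_j)=y+P(N_j)$ contains $0$, so $\xi_j=0$ for every $j$. Hence $0=\xi^*\in y+P(N)$, which means that $y\in P(N)$. This proves (i). QED

The rule $m_a(j)$ does not depend on $b$. It uses only the cosines at horizon $j$ and a strict upper bound $a<1$ for $c(K,N)$. The resulting points need not lie in $F_j^*$. If we insist on points of $F_j^*$, the original angle condition becomes necessary. The argument is the uniform boundedness argument familiar from projection methods [3, 7].

**Theorem 3.3** *Under the hypotheses of this section, the following are equivalent:*

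*(i) $\sup_jc(K,N_j)<1$;*

*(ii) $w_{j,j}\to w^*$ in norm for every $b\in A(H)$;*

*(iii) for every $b\in A(H)$, there is a bounded sequence $\{w_j\}$ with $w_j\in F_j^*$.*

**Proof** Lemma 3.1 with $m=j$ shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). For $z\in H$, let $W_jz$ be the point $w_{j,j}$ corresponding to $b=Az$. It is the unique $w$ satisfying

$$w-z\in N_j,\qquad Qw\perp N_j,\qquad w\perp K_j.$$

So $W_j$ is linear with closed graph, and hence bounded. By (iii) and the uniform boundedness principle, $C=\sup_j\|W_j\|$ is finite.

Let $y\in P(N_j)$, with shortest lift $n$ in $N_j$. Then $y-n$ lies in $K$ and satisfies the three conditions above for $z=y$. Thus $W_jy=y-n$, and $\|n\|\le(1+C)\|y\|$. Lemma 2.2(i) gives (i). QED

The difference between the last two theorems occurs even for a block lower triangular constraint operator.

**Example 3.4** Take $H$ and $K$ as in Example 2.4, with $Q=P$ and $G=H$. Let $G_j$ consist of the vectors supported on the first $j$ blocks. With the convention $x_{0,2}=0$, define the bounded operator $A$ by

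$$(Ax)_i=\Big[\,x_{i-1,2}\quad\ \big(x_{i1}-x_{i2}\sqrt{i^2-1}\,\big)/i\,\Big].$$

The kernels of the operators $E_jA$ form the chain of Example 2.4, so (1.1) holds.

Let $z_i=[0\ \ i^{-3/4}]$ and $b=Az$. Then $w^*=z$, and $\xi_j$ is the truncation of $z$ to its first $j-1$ blocks. Every $x\in F_j^*$ has $x_{j2}=0$, and therefore

$$\|x\|\ge|x_{j1}|=j^{-3/4}\sqrt{j^2-1}\longrightarrow\infty.$$

Thus no selection from the sets $F_j^*$ has even a bounded subsequence.

On the other hand, for $m<j$,

$$K_m+N_j=\{x:x_{i1}=0\text{ for }i\le m,\ \ x_{i2}=0\text{ for }i<j\},$$

so $c_{m,j}=0$. For any $0<a<1$, we get $m_a(j)=j-1$ for all large $j$, and $w_{j-1,j}=\xi_j\to w^*$.
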